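# A LAW OF THE ITERATED LOGARITHM FOR THE VISCOSITY GRADIENT-PROJECTION ALGORITHM WITH RANDOM STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Wang showed that Xu's viscosity gradient-projection algorithm converges strongly even if its steps do not have summable variation. We find the exact worst-case cost of this freedom for independent, identically distributed steps whose support has endpoints $0<a<b<2/L$. For regular weights such as $\theta_n=1/(n+1)$, and every solvable convex problem with $L$-Lipschitz gradient, the gradient mapping $G_n$ almost surely satisfies
$$\limsup_{n\to\infty}\frac{\|G_n\|}{\theta_n\sqrt{\log\log n}}\le\frac1{\sqrt8}\Big(\frac1a-\frac1b\Big)\|h(x^*)-x^*\|,$$
where $h$ is the contraction and $x^*$ the limit. In every infinite-dimensional Hilbert space we construct a nonrandom problem for which the right side is positive and equality holds almost surely. Thus the rate $O(1/n)$ known for constant steps can fail for random steps. We also show that it survives for periodic steps.

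*2020 Mathematics Subject Classification.* 47J25, 90C25, 60F15.

*Key words and phrases.* Gradient projection, viscosity approximation, random steps, law of the iterated logarithm.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient. We assume that the problem
$$\min_{x\in C}f(x)\tag{1.1}$$
has a nonempty solution set $\Omega$. In general the gradient-projection algorithm for (1.1) converges only weakly [10, 17]. Xu [17] therefore combined it with a contraction $h:C\to C$. Starting from $x_0\in C$, his scheme is
$$y_n=P_C(x_n-r_n\nabla f(x_n)),\qquad x_{n+1}=\theta_nh(x_n)+(1-\theta_n)y_n,\tag{1.2}$$
where $\theta_n\in[0,1]$. He obtained strong convergence under three conditions:

(i) $0<\liminf r_n\le\limsup r_n<2/L$;

(ii) $\theta_n\to0$ and $\sum\theta_n=\infty$;

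(iii) $\sum|\theta_{n+1}-\theta_n|<\infty$ and $\sum|r_{n+1}-r_n|<\infty$.

Cui and Wang [6] removed (iii). In particular, their theorem allows the steps to be drawn at random. We ask whether it can be improved to include the rate that is available for constant steps. Progress is measured by the gradient mapping
$$G_n=(x_n-y_n)/r_n,$$
which equals $\nabla f(x_n)$ when $C=\mathcal H$.

For a constant step and suitable weights of order $1/n$, Sabach and Shtern [15] proved that $\|G_n\|=O(1/n)$. Lieder [12] found the sharp constant for Halpern's iteration of one nonexpansive mapping. Cheval and Leuştean [4] obtained the same order for a proximal scheme with the convergent steps $(n+2)/(n+1)$. Their estimate pays for every change of step, so it gives no decay for random steps. Colao and Foglia [5] recently estimated function values for an anchored method with vanishing steps and noisy gradients. We have not found an almost sure rate for (1.2) with random steps in the literature.

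We work with weights $\theta_n\in(0,1]$ such that, for some $\Theta,\omega>0$,
$$0\le\frac1{\theta_{n+1}}-\frac1{\theta_n}\le\Theta,\qquad\theta_n=O(n^{-\omega}).\tag{1.3}$$
This implies (ii) and covers $\theta_n=(n+1)^{-\omega}$ for $0<\omega\le1$. Put
$$c_{a,b}=\frac1{\sqrt8}\Big(\frac1a-\frac1b\Big).$$
Suppose that the steps are independent and identically distributed, and that $a>0$ and $b<2/L$ are the least and greatest points of their support. We shall prove that, with $x^*=\lim x_n$,
$$\limsup_{n\to\infty}\frac{\|G_n\|}{\theta_n\sqrt{\log\log n}}\le c_{a,b}\,\|h(x^*)-x^*\|\tag{1.4}$$
almost surely. We shall also construct an infinite-dimensional example, fixed before the steps are drawn, that attains the bound.

Unlike the constant in the classical law of the iterated logarithm, $c_{a,b}$ does not involve the variance. The mechanism is closer to the Erdős–Rényi law [7]. The first $n$ steps contain prescribed patterns of length about $\log n$. Such a pattern spans about $\log\log n$ time scales, and each scale can add the same amount to $\|G_n\|^2/\theta_n^2$.

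## 2. Preliminary

Let $\phi$ equal $f$ on $C$ and $+\infty$ elsewhere. We use standard facts on subdifferentials, resolvents and Moreau envelopes from [3]. Logarithms are natural, and $K$ denotes a positive constant that may change from line to line.

Condition (1.3) gives $|\theta_n-\theta_N|\le\Theta\theta_n\theta_N|n-N|$. With $M_N=\lfloor(4\Theta\theta_N)^{-1}\rfloor$, it also gives, for large $N$,
$$1\le M_N\le N/3,\qquad\theta_n\le2\theta_N\quad\text{for }n\ge N-2M_N.\tag{2.1}$$
For the scheme (1.2) and $n\ge1$ we write $e_n=x_n-y_{n-1}=\theta_{n-1}(h(x_{n-1})-y_{n-1})$. Then
$$y_n-y_{n-1}=e_n-r_nG_n,\qquad x_n-x_{n-1}=e_n-r_{n-1}G_{n-1}.\tag{2.2}$$

**Lemma 2.1** (see [2]). *For all $x,y\in\mathcal H$,*
$$L\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2.$$
*Consequently $I-r\nabla f$ is nonexpansive for $0\le r\le2/L$.*

**Lemma 2.2** (see [6, Theorem 3.1]). *Under* (i) *and* (ii), *$(x_n)$ converges strongly to the point $x^*$ satisfying $x^*=P_\Omega h(x^*)$.*

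If all steps are at most $2/L$, then $\|y_n-x^*\|\le\|x_n-x^*\|$, so $y_n\to x^*$ as well.

**Lemma 2.3.** *Let $(r_n)\subset[a,b]\subset(0,2/L)$. There are $K_1,K_2>0$, depending only on $a,b,L$, such that*

(1) $f(z)\ge f(y_n)+\langle G_n,z-y_n\rangle-b\|G_n\|^2$ *for all $z\in C$;*

(2) $K_1\|G_n-G_{n-1}\|^2\le\|G_{n-1}\|^2-\|G_n\|^2+K_2\|e_n\|^2$.

*Proof.* The vector $\nu_n=G_n-\nabla f(x_n)$ is normal to $C$ at $y_n$. Convexity and the descent lemma give
$$f(z)\ge f(y_n)+\langle\nabla f(x_n),z-y_n\rangle-\tfrac L2r_n^2\|G_n\|^2.$$
Since $\langle\nu_n,z-y_n\rangle\le0$, this proves (1).

Put $\nu=\nu_n-\nu_{n-1}$ and $q=\nabla f(x_n)-\nabla f(x_{n-1})$. By (2.2), monotonicity of the normal cone and Lemma 2.1,
$$\langle\nu,G_n\rangle\le\frac{\|\nu\|\|e_n\|}a,\qquad\langle q,G_{n-1}\rangle\le\frac{\|q\|\|e_n\|}a-\frac{\|q\|^2}{Lb}.$$
Squaring the identity $G_n-\nu=G_{n-1}+q$ therefore yields
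$$\|\nu\|^2+\Big(\frac2{Lb}-1\Big)\|q\|^2\le\|G_{n-1}\|^2-\|G_n\|^2+\frac2a\|e_n\|(\|\nu\|+\|q\|).$$
Young's inequality and $G_n-G_{n-1}=\nu+q$ give (2). □

**Definition 2.4.** For $s>0$, $z\in C$ and $w\in\mathcal H$, define $S_s(z,w)\ge0$ by
$$S_s(z,w)^2=\sup_{y\in C}\Big\{\frac2s\big(f(z)-f(y)-\langle w,z-y\rangle\big)-\frac{\|z-y\|^2}{s^2}\Big\}.$$

This is the Moreau–Yosida approximation to the slope of $\phi-\langle w,\cdot\rangle$; compare [1, Section 3.1]. It is finite, being at most $\|\nabla f(z)-w\|$.

**Lemma 2.5.** (1) $|S_s(z,w)-S_s(z,w')|\le\|w-w'\|$.

(2) *Let $0<s<s'$, $z'\in C$, $g\in\partial\phi(z)$ and $z=z'+(s'-s)(F-g)$. Then*
$$S_s(z,w)^2\le S_{s'}(z',w)^2+\tfrac12\|F-w\|^2\log(s'/s).$$

*Proof.* Fix $y\in C$, and put $p=(z-y)/s$ and $\Phi=(f(z)-f(y))/s$.

(1) For $0<t<1$, test the supremum at $z+t(y-z)$. By convexity, $S_s(z,w)^2\ge2t(\Phi-\langle w,p\rangle)-t^2\|p\|^2$. Hence
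$$2(\Phi-\langle w',p\rangle)-\|p\|^2\le\frac{S_s(z,w)^2}t+\frac{\|w-w'\|^2}{1-t}.$$
Take the supremum over $y$ and the infimum over $t$, and then exchange $w$ and $w'$.

(2) After subtracting a linear function from $f$, we may assume $w=0$. Put $\kappa=1-s/s'$, $d=g-F$ and $\nu=p-d$. Then $p':=(z'-y)/s'=p-\kappa\nu$. The subgradient inequality gives $\Phi\le\langle g,p\rangle$ and
$$\Phi':=\frac{f(z')-f(y)}{s'}\ge(1-\kappa)\Phi+\kappa\langle g,d\rangle\ge\Phi-\kappa\langle g,\nu\rangle.$$
Since $g-p=F-\nu$, it follows that
$$(2\Phi-\|p\|^2)-(2\Phi'-\|p'\|^2)\le2\kappa\langle F,\nu\rangle-\kappa(2-\kappa)\|\nu\|^2\le\frac\kappa{2-\kappa}\|F\|^2.$$
Finally, $\kappa/(2-\kappa)=(s'-s)/(s'+s)\le\frac12\log(s'/s)$. □

The example rests on the next two lemmas. The first constructs a curve that nearly attains the factor $\frac12$ of Lemma 2.5(2), although the force takes only the two values $\pm2u$.

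**Lemma 2.6.** *Let $\dim\mathcal H=\infty$, $\|u\|=1$ and $0<\varepsilon<1$. There exist $T>1$, $g:[-T,0)\to\mathcal H$ and $\alpha:[-T,0)\to\{-2,2\}$ with the following properties, where $d=g-\alpha u$.*

(1) *On $[-T,-1)$, both $g$ and $\alpha$ are step functions. As functions of $\sigma\ge0$, $g(-e^{-\sigma})$ is Lipschitz and $\alpha(-e^{-\sigma})$ is a periodic step function. Moreover,*
$$(2-\varepsilon)\sigma\le\|g(-e^{-\sigma})\|^2\le K(1+\sigma).$$

(2) *For all $t,t'\in[-T,0)$, the oriented integral $\int_t^{t'}\langle g(t)-g(s),d(s)\rangle\,ds$ is nonnegative.*

(3) *$g(-T)=\frac32u$. For each $t$, either $g(t)=\frac32u$ or $\operatorname{dist}(g(t),\mathbb Ru)\ge\frac16$.*

(4) *The curve $X(t)=\int_{-T}^td(s)\,ds$ satisfies $\langle X(t),u\rangle\ge\frac12\|X(t)\|$.*

*Proof.* Choose an orthonormal sequence $u,v_0,v_1,\dots$ in $\mathcal H$ and a copy of $L^2(0,\infty)$ orthogonal to it. For $t'<t$, property (2) will follow from
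$$\langle g(s)-g(t),d(s)\rangle\ge0\qquad(s<t).\tag{2.3}$$

*Step 1: the main part.* Let $q$ be large, and put
$$p=q^{3/2},\qquad\kappa=1+\varepsilon/4,\qquad\lambda=4-8q/p-2\kappa\in[2-\varepsilon,2].$$
For $\sigma\ge0$ let $\tilde\alpha(\sigma)=-2(-1)^{\lfloor\sigma/p\rfloor}$. Define a Lipschitz function $\gamma$ by $\gamma(0)=0$, with $\gamma'=\tilde\alpha/2$ where $\operatorname{dist}(\sigma,p\mathbb Z)>q$ and $\gamma'=0$ elsewhere. Then $\gamma$ is $2p$-periodic and $-p\le\gamma\le0$. Put
$$W(\sigma)=W_0+2\int_0^\sigma(\tilde\alpha\gamma'-\kappa).$$
The function $W(\sigma)-W_0-\lambda\sigma$ is $p$-periodic and bounded in absolute value by $4q$.

Let $\zeta$ be the continuous function that equals $\sqrt\lambda$ on $(-\infty,0]$, equals $q^{1/3}$ at $q/2$, vanishes on $[q,\infty)$, and is affine on the two remaining intervals. Put $Z(\sigma)=\zeta(\cdot-\sigma)\in L^2(0,\infty)$. Then
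$$\|Z(\sigma)\|^2=\lambda\sigma+\int_0^q\zeta^2,\qquad\operatorname{Lip}(Z)^2\le\int\zeta'^2\le4q^{-1/3}.$$
If $\tau-\sigma\ge q$, integration over $(\sigma+q,\infty)$ shows that, for large $q$,
$$\|Z(\tau)-Z(\sigma)\|^2\ge\lambda(\tau-\sigma-q)+\tfrac13q^{5/3}\ge\lambda(\tau-\sigma)+8q+4p.\tag{2.4}$$

The function $W-\gamma^2-\|Z\|^2$ is $W_0$ plus a periodic Lipschitz function independent of $W_0$. For large $W_0$ it thus has a positive square root $\varrho$ with arbitrarily small Lipschitz constant. Set
$$\tilde g=\gamma u+\varrho v_0+Z,\qquad\tilde d=\tilde g-\tilde\alpha u.$$
Taking first $q$ and then $W_0$ large, we have $\|\tilde g(\sigma)\|^2=W(\sigma)\ge\lambda\sigma$ and $\operatorname{Lip}(\tilde g)^2+8/q\le\kappa$.

Let $\Delta=\tau-\sigma>0$ and $D=\|\tilde g(\tau)-\tilde g(\sigma)\|^2$. Expanding the inner products gives
$$2\langle\tilde g(\sigma)-\tilde g(\tau),\tilde d(\sigma)\rangle=D+2\kappa\Delta+2\int_\sigma^\tau(\tilde\alpha(\sigma)-\tilde\alpha)\gamma',\tag{2.5}$$
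$$2\langle\tilde g(\sigma)-\tilde g(\tau),\tilde d(\tau)\rangle=-D+2\kappa\Delta+2\int_\sigma^\tau(\tilde\alpha(\tau)-\tilde\alpha)\gamma'.\tag{2.6}$$
Both integrals vanish if $\Delta\le q$. If $\Delta>q$, rewrite the right side of (2.5) and use (2.4):
$$D-W(\tau)+W(\sigma)+2\tilde\alpha(\sigma)(\gamma(\tau)-\gamma(\sigma))\ge D-\lambda\Delta-8q-4p\ge0.$$
So (2.5) is always nonnegative. The last term of (2.6) is at least $-8\Delta^2/q$, so (2.6) is at least $\kappa(2\Delta-\Delta^2)$. Moreover,
$$\int_0^xe^{-\Delta}(2\Delta-\Delta^2)\,d\Delta=x^2e^{-x}\ge0.$$
Hence (2.3) and (2) hold within $[-1,0)$ if we define
$$g(-e^{-\sigma})=\bar v+\tilde g(\sigma),\qquad\alpha(-e^{-\sigma})=\tilde\alpha(\sigma),$$
where $\bar v$ is any vector in the span of $v_1,v_2,\dots$.

*Step 2: the initial part.* Put $V_j=\frac16(v_1+\dots+v_j)$, with $V_0=0$. Let $g_0=\frac32u$ and $\alpha_0=-2$. For $1\le j\le J$ let
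$$g_{2j-1}=(-1)^ju+V_{j-1}+\tfrac32v_j,\qquad\alpha_{2j-1}=2(-1)^j,$$
$$g_{2j}=(-1)^ju+V_j+\tfrac13v_{j+1},\qquad\alpha_{2j}=-2(-1)^j.$$
The pair $(g,\alpha)$ will equal $(g_k,\alpha_k)$ on consecutive half-open intervals $I_0,\dots,I_{2J}$ that fill $[-T,-1)$. Write $d_k=g_k-\alpha_ku$. We take $\bar v=\frac12V_J-Av_1$ with $A=18(p+1)$. Then (1) and (3) hold.

We check (2.3) for $s\in I_k$ and $t$ beyond $I_k$.

- For $k=0$, we have $d_0=\frac72u$ and $\langle g(t),u\rangle\le\frac32$.
- For $k=2j-1<l$, the coordinate along $u$ contributes at least $-2$ to $\langle g_k-g_l,d_k\rangle$. The coordinate along $v_j$ contributes $2$, and the others contribute nothing.
- For $k=2j$, this inner product is $6-\frac7{18}$ if $l=k+1$, and at least $\frac1{18}$ if $l>k+1$.
- For $k\ge1$ and $t\ge-1$, note that $\langle g_k,v_1\rangle\ge\frac16$ and that every nonzero $\langle g_k,v_i\rangle$ is at least $\frac16$. Hence $\langle g_k-g(t),d_k\rangle\ge-3(p+1)+A/6=0$.

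It remains to obtain (2) for $t\in I_k$ and $t'>t$. For some $A'>0$ independent of $J$,
$$\langle g_{2J}-g(-e^{-\sigma}),d(-e^{-\sigma})\rangle\ge\frac J{144}-A^2-A'(1+\sigma).$$
Fix $J$ so large that the right side is at least $A'(1-\sigma)$. This settles $k=2J$, because $\int_0^xe^{-\sigma}(1-\sigma)\,d\sigma=xe^{-x}\ge0$.

For $k<2J$, direct calculation shows that $\langle g_k-g_{k+1},d_{k+1}\rangle$ equals $\frac14$ for even $k$ and $\frac19$ for odd $k$. Successively for $k=2J-1,\dots,0$, choose the length of $I_{k+1}$ larger than
$$9\int_{\sup I_{k+1}}^0|\langle g_k-g(s),d(s)\rangle|\,ds,$$
which is finite by (1). This proves (2). Finally, $d=\frac72u$ on $I_0$ and $d$ is integrable, so (4) holds if $I_0$ is long enough. □

We now build a smooth function around this curve. It has a reset mechanism: one fixed word of steps produces a large gradient from every starting point in a large ball.

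**Lemma 2.7.** *Let $\dim\mathcal H=\infty$, $\|u\|=1$, $0<a'<b'\le2/L'$ and $0<c<c_{a',b'}$. For large $\ell$ put $\Lambda=\sqrt{\log\ell}$. Then there are a convex function $\varphi:\mathcal H\to[0,\infty)$ with $L'$-Lipschitz gradient and a word $\hat r_0,\dots,\hat r_{m-1}\in\{a',b'\}$, with $m\le\ell\Lambda^2$, such that:*

(1) *$\varphi$ vanishes on the unit ball, $\|\nabla\varphi\|\le\Lambda^2$, and $\varphi(x)\ge\Lambda\|x\|$ for $\|x\|\ge\ell\Lambda$;*

(2) *if $\|\xi_0\|\le2\ell\Lambda$ and*
$$\|\xi_{i+1}-\xi_i+\hat r_i\nabla\varphi(\xi_i)-u\|\le1/\ell\qquad(0\le i<m),$$
*then $\|\nabla\varphi(\xi_i)\|\ge c\Lambda$ for some $i<m$.*

*Proof.* Put $\mu=\frac12(1/a'+1/b')$ and $\eta=\frac14(1/a'-1/b')$. Apply Lemma 2.6 with $\varepsilon$ so small that $\eta\sqrt{2-\varepsilon}>c$. Constants in this proof do not depend on $\ell$. For $-T\ell\le t\le-1$ set
$$G(t)=\mu u+\eta g(t/\ell),\qquad\beta(t)=\mu+\eta\alpha(t/\ell),\qquad Y(t)=-\eta\ell X(t/\ell).$$
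Then $1/\beta\in\{a',b'\}$, $Y'=\beta u-G$ and $1/K\le\|G\|\le K\Lambda$. The total variations of $G$ and $\beta$ are at most $K\Lambda^2$.

*The function.* Let $Q$ be the closed convex hull of the curve $Y$. Every $x\in Q$ satisfies $\|x\|\le K\ell$ and $-\langle x,u\rangle\ge\frac12\|x\|$. Define
$$\psi(x)=\sup_t\Big\{\int_{-T\ell}^t\langle G,Y'\rangle+\langle G(t),x-Y(t)\rangle\Big\}+4\Lambda\operatorname{dist}(x,Q).$$
This function is convex and $K\Lambda$-Lipschitz. By Lemma 2.6(2), the supremum at $x=Y(t')$ is attained at $t=t'$. Thus $G(t)\in\partial\psi(Y(t))$ for all $t$, and $\psi(0)=0$. The term $t=-T\ell$ gives
$$\psi(x)\ge(1/a'-\eta/2)\langle u,x\rangle+4\Lambda\operatorname{dist}(x,Q).$$
Comparing $x$ with $P_Qx$, we get for large $\ell$
$$\psi(x)-\frac{\langle u,x\rangle}{a'}\ge\frac\eta4\|x\|\quad(x\in\mathcal H),\qquad\psi(x)\ge3\Lambda\|x\|\quad(\|x\|\ge K\ell).\tag{2.7}$$
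Hence $\psi$ has a minimizer $\bar z$ with $\|\bar z\|\le K\ell$.

Let $\chi(x)=\frac{L'}2(\|x\|-1)_+^2$, and let $\varphi$ be the infimal convolution of $\chi$ with $\bar\psi=\psi(\cdot+\bar z)-\psi(\bar z)$. It is a Moreau envelope of $x\mapsto\inf_{\|y\|\le1}\bar\psi(x-y)$, so it is convex with $L'$-Lipschitz gradient. It is also nonnegative and $K\Lambda$-Lipschitz, vanishes on the unit ball, and satisfies $\bar\psi-K\Lambda^2\le\varphi\le\bar\psi$. Together with (2.7), this proves (1).

Since $\nabla\chi(G/\|G\|+G/L')=G$, we have
$$\nabla\varphi(z(t))=G(t),\qquad\text{where }z(t)=Y(t)-\bar z+\frac{G(t)}{\|G(t)\|}+\frac{G(t)}{L'}.$$

*The first part of the word.* Put $z_0=z(-T\ell)$, so that $\|z_0+\bar z\|\le K$. By convexity and (2.7),
$$\langle\nabla\varphi(x)-u/a',x-z_0\rangle\ge\frac\eta4\|x-z_0\|-K\Lambda^2.$$
Therefore
$$\|x-a'\nabla\varphi(x)+u-z_0\|^2\le\|x-z_0\|^2-\frac{a'\eta}2\|x-z_0\|+K\Lambda^2.$$
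Whenever $\hat r_i=a'$, it follows that
$$\|\xi_{i+1}-z_0\|\le\max\{\|\xi_i-z_0\|-a'\eta/16,\ K\Lambda^2\}.$$
We begin the word with $\lceil48\ell\Lambda/(a'\eta)\rceil$ copies of $a'$. Since $\|\xi_0-z_0\|\le3\ell\Lambda$, they bring the sequence within $K\Lambda^2$ of $z_0$.

*The second part of the word.* Renumber so that this part starts at $i=0$. Put
$$t_0=-T\ell,\qquad\hat r_i=1/\beta(t_i),\qquad t_{i+1}=t_i+\hat r_i.$$
Let $k$ and $l$ be the last indices with $t_k\le-2\Lambda^2$ and $t_l\le-\Lambda^2$, and end the word with $\hat r_{l-1}$. As $l\le K\ell$, the whole word has length at most $\ell\Lambda^2$.

Because $Y'=\beta u-G$, the quantity
$$\|z(t_{i+1})-z(t_i)+\hat r_i\nabla\varphi(z(t_i))-u\|$$
is at most $K$ times the variation of $(G,\beta)$ on $[t_i,t_{i+1}]$. These quantities sum to at most $K\Lambda^2$. Since $I-\hat r_i\nabla\varphi$ is nonexpansive, we obtain $\|\xi_i-z(t_i)\|\le K\Lambda^2$ for $0\le i\le l$.

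On $[t_k,t_l]$ we have $\|G(t)-G(t_k)\|\le K$, and $t_l-t_k=\Lambda^2+O(1)$. Hence
$$(t_l-t_k)\|G(t_k)\|-K\Lambda^2\le\|\xi_l-\xi_k\|\le(t_l-t_k)\max_{k\le i<l}\|\nabla\varphi(\xi_i)\|+K\Lambda^2.$$
By Lemma 2.6(1), the maximum is at least $\|G(t_k)\|-K\ge(\eta\sqrt{2-\varepsilon}-o(1))\Lambda$. This exceeds $c\Lambda$ for large $\ell$. □

## 3. Main results

We first bound $G_n$ for deterministic steps, in terms of how quickly they average out.

**Theorem 3.1.** *Let* (1.3) *hold and let $(r_n)\subset[a,b]\subset(0,2/L)$. Suppose that there are $\bar r\in[a,b]$ and a nondecreasing sequence $B_n\ge2$ such that*
$$\Big|\sum_{k\in J}(r_k-\bar r)\Big|^2\le B_n|J|\quad\text{for every interval of integers }J\subset[0,n].\tag{3.1}$$

(1) *If $(B_n)$ is bounded, then $\|G_n\|=O(\theta_n)$.*

(2) *If $B_n\to\infty$, then*
$$\limsup_{n\to\infty}\frac{\|G_n\|}{\theta_n\sqrt{\log B_n}}\le c_{a,b}\|h(x^*)-x^*\|.$$

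*Proof.* Both assertions are clear if $\|G_n\|/\theta_n$ is bounded, so assume it is not. Call $N$ a *record* if
$$\Gamma:=\frac{\|G_N\|}{\theta_N}=\max_{n\le N}\frac{\|G_n\|}{\theta_n}.$$
There are infinitely many records, and $\Gamma\to\infty$ along them. Fix $\gamma\in(0,1)$ and an integer $m\ge1$. Below, $K$ is independent of $m$ and $N$, and $o(\cdot)$ refers to $N\to\infty$ along records.

Let $N$ be a large record, $\delta=\theta_N$ and $M=M_N$. By Lemma 2.2, the sequences $(x_n)$, $(y_n)$, $(G_n)$ are bounded, and $e_N/\delta\to h(x^*)-x^*$. For $N-M\le n\le N$, (2.1) and (2.2) give
$$\|e_n\|\le K\delta,\qquad\|G_n\|+\|x_n-x_{n-1}\|+\|y_n-y_{n-1}\|\le K\Gamma\delta.\tag{3.2}$$
Thus $\|e_n-e_N\|$ is bounded both by $K\delta$ and by $K\Gamma\delta^2(N-n)$, whence
$$\|e_n-e_N\|^2\le K\Gamma\delta^3(N-n).\tag{3.3}$$

*Step 1: blocks.* Starting from $m$, iterate $t\mapsto t+\lceil t^{1-\gamma}\rceil$ as long as the result is at most $M$. List the resulting integers as $m_0>\dots>m_p=m$. Then $m_0>M/2$ and $m_{i-1}\le2m_i$. Put
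$$J_i=(N-m_{i-1},N-m_i]\cap\mathbb Z,\qquad k_i=|J_i|=\lceil m_i^{1-\gamma}\rceil.$$
Comparison with an integral gives
$$\sum_{j=1}^i\frac{k_j}{m_j}\,m_j^{-\tau}\le Km_i^{-\tau}\qquad\text{for }\tau\in\{\gamma,1-\gamma\}.\tag{3.4}$$
Define
$$Y_i=y_{N-m_i},\qquad s_i=\sum_{N-m_i<n\le N}r_n,\qquad\lambda_i=s_{i-1}-s_i,$$
$$\bar G_i=\frac1{\lambda_i}\sum_{n\in J_i}r_nG_n,\qquad E_i=\frac1{\lambda_i}\sum_{n\in J_i}e_n.$$
Then $Y_i=Y_{i-1}+\lambda_i(E_i-\bar G_i)$.

Apply Lemma 2.3(1) at an index $n\in J_i$ with the point $z$, and at the index $N-m_i$ with the point $y_n$. Add the two inequalities, use (3.2), and average over $n$ with weights $r_n/\lambda_i$. The result is
$$f(z)\ge f(Y_i)+\langle\bar G_i,z-Y_i\rangle-Kk_i\Gamma^2\delta^2\qquad(z\in C).\tag{3.5}$$

*Step 2: an exact proximal sequence.* Put $z_0=Y_0$ and $w_0=0$. Using the resolvent of $\partial\phi$, define $z_i$, $g_i\in\partial\phi(z_i)$ and $w_i$ by
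$$z_i=z_{i-1}+\lambda_i(E_i+w_{i-1}-g_i),\qquad w_i=(Y_i-z_i)/s_i.$$
Subtracting the recursions for $Y_i$ and $z_i$ gives
$$s_iw_i+\lambda_i(\bar G_i-g_i)=s_iw_{i-1}.$$
By (3.5), $\langle\bar G_i-g_i,s_iw_i\rangle\ge-Kk_i\Gamma^2\delta^2$. Squaring the last identity therefore yields
$$\|w_i\|^2\le\|w_{i-1}\|^2+K\Gamma^2\delta^2(k_i/m_i)^2.$$
By (3.4),
$$\|w_i\|^2\le K\Gamma^2\delta^2m_i^{-\gamma}.\tag{3.6}$$

*Step 3: an upper bound for $S_{s_p}(z_p,0)$.* Put $\pi_i=\frac12\log(s_{i-1}/s_i)\le Kk_i/m_i$. Let $\beta_i=1/\bar r$ if $m_i^{1-\gamma}\ge B_N$, and $\beta_i=\frac12(1/a+1/b)$ otherwise. Apply Lemma 2.5(2) at step $i$ with $w=\beta_ie_N$. Counting the passages from and to $w=0$, this vector changes at most three times. By Lemma 2.5(1), each change costs at most $K\delta$. Hence
$$S_{s_p}(z_p,0)\le S_{s_0}(Y_0,0)+K\delta+\Big(\sum_{i=1}^p\pi_i\|E_i+w_{i-1}-\beta_ie_N\|^2\Big)^{1/2}.\tag{3.7}$$
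Lemma 2.3(1) gives $f(Y_0)-f(x^*)\le K\Gamma\delta$. Since $s_0\ge aM/2$, we get $S_{s_0}(Y_0,0)^2\le K\Gamma\delta^2$. From (3.3), (3.4) and (3.6),
$$\sum_i\pi_i\Big\|E_i-\frac{k_i}{\lambda_i}e_N\Big\|^2\le K\Gamma\delta^3\sum_ik_i\le K\Gamma\delta^2,\qquad\sum_i\pi_i\|w_{i-1}\|^2\le K\Gamma^2\delta^2m^{-\gamma}.$$

It remains to estimate $\sum_i\pi_i(k_i/\lambda_i-\beta_i)^2$. If $m_i^{1-\gamma}\ge B_N$, then $(k_i/\lambda_i-\beta_i)^2\le KB_N/k_i$ by (3.1). By (3.4), these indices contribute at most $K$. For the other indices,
$$|k_i/\lambda_i-\beta_i|\le\tfrac12(1/a-1/b),$$
and their $\pi_i$ telescope to at most $\frac12\log(2bB_N^{1/(1-\gamma)}/a)$. The whole sum is therefore at most $c_{a,b}^2(1-\gamma)^{-1}\log B_N+K$. Minkowski's inequality in (3.7) now gives
$$S_{s_p}(z_p,0)\le c_{a,b}\|e_N\|\sqrt{\frac{\log B_N}{1-\gamma}}+\big(Km^{-\gamma/2}+o(1)\big)\Gamma\delta.\tag{3.8}$$

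*Step 4: a lower bound for $S_{s_p}(z_p,0)$.* Since $N$ is a record, Lemma 2.3(2) gives
$$K_1\sum_{N-m<n\le N}\|G_n-G_{n-1}\|^2\le\Gamma^2(\theta_{N-m}^2-\delta^2)+Km\delta^2=o(\Gamma^2\delta^2).$$
Together with (3.6), this shows that the vector
$$\nu:=\frac{z_p-y_N}{s_p}=\frac1{s_p}\sum_{N-m<n\le N}(r_nG_n-e_n)-w_p$$
satisfies $\|\nu-G_N\|\le(Km^{-\gamma/2}+o(1))\Gamma\delta$. Take $y=y_N$ in Definition 2.4 and use Lemma 2.3(1):
$$S_{s_p}(z_p,0)^2\ge\|G_N\|^2-\|\nu-G_N\|^2-\frac{2b}{am}\|G_N\|^2.$$
Combining this with (3.8) and $\|G_N\|=\Gamma\delta$, we obtain
$$\big(1-Km^{-\gamma/2}-o(1)\big)\Gamma\le c_{a,b}\big(\|h(x^*)-x^*\|+o(1)\big)\sqrt{\frac{\log B_N}{1-\gamma}}.$$
For large $m$ this forces $B_N\to\infty$, which proves (1). For arbitrary $n$, let $N$ be the last record not exceeding $n$. Then $\|G_n\|/\theta_n\le\Gamma$ and $B_n\ge B_N$. Letting $n\to\infty$, then $m\to\infty$, and finally $\gamma\to0$ proves (2). □

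We can now prove the law of the iterated logarithm and its sharpness.

**Theorem 3.2.** *Let $(\theta_n)$ be a nonrandom sequence satisfying* (1.3). *Let $(r_n)$ be independent and identically distributed. Suppose that the least and greatest points $a,b$ of their support satisfy $0<a<b<2/L$.*

(1) *With probability one,* (1.4) *holds simultaneously for all $C,f,h,x_0$ as in Section 1.*

(2) *Let $\dim\mathcal H=\infty$, $C=\mathcal H$ and $h\equiv u$ with $\|u\|=1$. There is a nonrandom convex function $f$, depending on the weights and on the law of the steps, with $L$-Lipschitz gradient and unique minimizer $0$, such that with probability one, for every $x_0$,*
$$\limsup_{n\to\infty}\frac{\|\nabla f(x_n)\|}{\theta_n\sqrt{\log\log n}}=\frac1{\sqrt8}\Big(\frac1a-\frac1b\Big).$$

*Proof.* (1) Let $\bar r=\mathbb Er_0$. For each nonempty interval $J\subset[0,n]$, Hoeffding's inequality [9] gives
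$$\mathbb P\Big(\Big|\sum_{k\in J}(r_k-\bar r)\Big|^2>2(b-a)^2|J|\log n\Big)\le2n^{-4}.$$
There are at most $(n+1)^2$ such intervals. By the Borel–Cantelli lemma, (3.1) holds almost surely with $B_n=B\log(n+3)$, for some finite random $B\ge2$. This event involves only the steps, and Theorem 3.1(2) applies on it.

(2) By part (1), only the lower bound has to be proved.

*Step 1: choice of $f$.* For $j\ge1$, the interval $[a,a+(b-a)/(3j)]$ has positive probability. Bisect it repeatedly, always keeping a closed half that carries at least half of the mass. The limit point $a_j$ satisfies
$$\mathbb P(|r_0-a_j|\le t)\ge\kappa_jt\qquad(0<t\le1)$$
for some $\kappa_j\in(0,1]$. Choose $b_j\in[b-(b-a)/(3j),b]$ in the same way, decreasing $\kappa_j$ if necessary. Choose $0<c_j<c_{a_j,b_j}$ with $c_j\to c_{a,b}$.

We select integers $N_1<N_2<\cdots$ inductively, and put
$$\delta_j=\theta_{N_j},\qquad\ell_j=\frac{\log N_j}{(\log\log N_j)^3},\qquad\Lambda_j=\sqrt{\log\ell_j}.$$
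Lemma 2.7, applied with $a_j,b_j,c_j,\ell_j$ and $L'=2^{-j-1}L$, gives a function $\varphi_j$ and a word of steps. Let $\mathcal A_j$ be the event that some block of consecutive steps with indices in $[N_j,N_j+\delta_j^{-1/2}]$ matches this word, letter by letter, to within $\ell_j^{-2}$.

Fix $j$ and let $N_j\to\infty$. A given block matches with probability at least
$$(\kappa_j\ell_j^{-2})^{\ell_j\log\ell_j}=N_j^{-o(1)}.$$
By (1.3), the index range contains at least $N_j^{\omega/3}$ disjoint blocks, and these are independent. With $\delta_0=1$, we may therefore choose $N_j$ so large that
$$\mathbb P(\mathcal A_j)\ge1-2^{-j},\qquad\delta_j\ell_j^2\le2^{-j}\delta_{j-1}^2.\tag{3.9}$$
Almost surely, $\mathcal A_j$ occurs for all large $j$. Define
$$f(x)=\sum_{j\ge1}\delta_j^2\varphi_j(x/\delta_j).$$
The series and its gradient converge uniformly on bounded sets. The function $f$ is convex and nonnegative, $f(0)=0$, and $\nabla f$ is $(L/2)$-Lipschitz. Since $\delta_j\ell_j\Lambda_j\to0$, Lemma 2.7(1) shows that $0$ is its only minimizer.

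*Step 2: localization.* Fix $x_0$ and a large $j$, and omit the subscript $j$ from $N,\delta,\ell,\Lambda,\varphi$. For $r\in[a,b]$, Lemma 2.1 with the constant $L/2$ gives
$$\|x-r\nabla f(x)\|^2\le\|x\|^2-r\langle\nabla f(x),x\rangle\le\|x\|^2-af(x).$$
In particular, $\|x_n\|\le\max\{\|x_0\|,1\}$. Also $f(x)\ge\delta\Lambda\|x\|$ when $\|x\|\ge\delta\ell\Lambda$. By (2.1), for $n\ge N-M_N$,
$$\|x_{n+1}\|\le\max\{\|x_n\|-a\delta\Lambda/2,\ \delta\ell\Lambda\}+2\delta.$$
As $j\to\infty$, both $\Lambda$ and $M_N\delta\Lambda$ tend to infinity. Hence, for large $j$ and whatever the steps are, $\xi_n=x_n/\delta$ satisfies
$$\|\xi_n\|\le2\ell\Lambda\qquad(n\ge N).$$
By (3.9), the summands of $f$ with index below $j$ have zero gradient at these points $x_n$. The gradients of the summands with index above $j$ have total norm at most $\delta^2$. Thus
$$\|\nabla f(x_n)/\delta-\nabla\varphi(\xi_n)\|\le\delta\qquad(n\ge N).\tag{3.10}$$

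*Step 3: conclusion.* For $N\le n\le N+\delta^{-1/2}$ we have $|\theta_n/\delta-1|\le\Theta\sqrt\delta$. By (1.2) and (3.10),
$$\|\xi_{n+1}-\xi_n+r_n\nabla\varphi(\xi_n)-u\|\le\Theta\sqrt\delta+2\delta\ell\Lambda+b\delta=o(1/\ell).$$
On a matching block, replacing $r_n$ by the corresponding letter adds at most $\Lambda^2/\ell^2$ to this error. So on $\mathcal A_j$, Lemma 2.7(2) and (3.10) provide an index $n\in[N,N+\delta^{-1/2}]$ with
$$\|\nabla f(x_n)\|\ge\theta_n(c_j\Lambda-\delta).$$
For these indices $\Lambda^2/\log\log n\to1$ as $j\to\infty$. Since $c_j\to c_{a,b}$, the proof is complete. □

**Remark 3.3.** Several devices are adapted from earlier work. Arguing at record indices is in the spirit of Maingé [13], whose method is also used in [6]. Weighting by the remaining time, as in Lemma 2.5, has precedents in last-iterate estimates [16] and in gradient-norm minimization [11]. The function $\psi$ comes from Rockafellar's construction for cyclically monotone sets [14]. Maxima of affine functions in many orthogonal directions give a logarithmic lower bound for the subgradient method in [8].

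We close with the case of a fixed anchor and the usual weights.

**Corollary 3.4.** *Let $u,x_0\in C$, $0<a<b<2/L$, and*
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}P_C(x_n-r_n\nabla f(x_n)).$$
*If $(r_n)\subset[a,b]$ is periodic, then $\|G_n\|=O(1/n)$. If instead the steps are independent, each equal to $a$ with a fixed probability in $(0,1)$ and to $b$ otherwise, then almost surely*
$$\limsup_{n\to\infty}\frac{n\|G_n\|}{\sqrt{\log\log n}}\le\frac{b-a}{\sqrt8\,ab}\operatorname{dist}(u,\Omega).$$
*In every infinite-dimensional Hilbert space, equality holds almost surely for some nonrandom problem with $\operatorname{dist}(u,\Omega)=1$.*

*Proof.* A periodic sequence satisfies (3.1) with $\bar r$ equal to its mean and $(B_n)$ constant. Since $x^*=P_\Omega u$, the assertions follow from Theorems 3.1 and 3.2. □

## References

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, Basel, 2005.

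[2] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math. **26** (1977), 137–150.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] H. Cheval and L. Leuştean, *Linear rates of asymptotic regularity for Halpern-type iterations*, arXiv:2303.05406.

[5] V. Colao and K. R. Foglia, *On the convergence of HalpernSGD*, arXiv:2601.18906.

[6] H. Cui and F. Wang, *Strong convergence of the gradient-projection algorithm in Hilbert spaces*, J. Nonlinear Convex Anal. **14** (2013), 245–251.

[7] P. Erdős and A. Rényi, *On a new law of large numbers*, J. Analyse Math. **23** (1970), 103–111.

[8] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, Proc. Mach. Learn. Res. **99** (2019), 1579–1613.

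[9] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

[10] H. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[11] D. Kim and J. A. Fessler, *Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions*, J. Optim. Theory Appl. **188** (2021), 192–219.

[12] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[13] P.-E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems*, SIAM J. Control Optim. **47** (2008), 1499–1515.

[14] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.

[15] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.

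[16] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proc. Mach. Learn. Res. **28** (2013), 71–79.

[17] H. K. Xu, *Averaged mappings and the gradient-projection algorithm*, J. Optim. Theory Appl. **150** (2011), 360–378.
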